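# Trading Guidance Stages for Samples in Risk-Averse Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing Conditional Value-at-Risk (CVaR) at tail probability $\tau$ takes order $1/\tau$ ordinary samples in the worst case. A guided generative model can sample high-loss inputs instead, but each update of the guidance requires another stage of training. We characterize the worst-case trade-off between stages and samples. We assume exact sampling from reweighted distributions, a finite model class, and a bounded loss that is convex in the prediction. The learner may aggregate models and has unlimited computation. As $\tau\to0$, with the logarithm of the class size moderately larger than $\log(1/\tau)$, excess CVaR $\varepsilon<1/2$ in $T$ stages costs $\tau^{-1/E+o(1)}$ samples. For Lipschitz losses and predictions of fixed dimension $k$, we prove

$$E=\Theta\big(\sqrt T+T/k+\varepsilon T\big),$$

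with universal constants. For unrestricted dimension, $E=\lceil\varepsilon T\rceil$ whenever $\varepsilon T$ is not an integer. The lower bounds hold for every guidance function with dynamic range up to $e^{1/\tau}$. In particular, pretraining followed by one guided stage cannot improve the worst-case exponent, even for scalar least squares, while three stages reduce the scalar cost to $\tau^{-1/2+o(1)}$.

## 1 Introduction

CVaR at level $\beta$ is the mean loss on the worst fraction $\tau=1-\beta$ of the data (Rockafellar and Uryasev, 2000). Among $n$ ordinary samples, only about $n\tau$ fall in this tail. Ordinary training therefore cannot, in general, control failures much rarer than $1/n$.

Kim et al. (2025) proposed to use a generative model to pass this limit. Their method, RAMIS, has two stages. It pretrains a reference model, and then fine-tunes on samples from a diffusion model guided by the reference loss. The guidance stays fixed during fine-tuning, which avoids the repeated updates of adaptive importance sampling. Their analysis reduces a noise term in a convergence bound, but that term retains a factor $\tau^{-2}$.

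Fine-tuning moves the tail, so it is natural to generate again using the new model. Stages are sequential, however, and each includes a training run. This raises the question studied here: *How far into the tail can $n$ generated samples reach when the guidance is chosen only $T$ times?*

We measure the answer by a *reach exponent* $E$, meaning that $n$ samples give excess CVaR $\varepsilon$ down to $\tau\approx n^{-E}$. Ordinary sampling has $E=1$. We consider exact guided sampling, finite model classes, and bounded losses that are convex in the prediction. We allow aggregated outputs and do not restrict computation. Section 3 defines the limit $\tau\to0$ precisely. Our contributions are the following.

**Fixed Output Dimension.** For Lipschitz losses, $k$-dimensional predictions and $\varepsilon<1/2$, the exponent has order $\sqrt T+T/k+\varepsilon T$. Thus reach $J$ takes $\Theta(J\min\{J,k,1/\varepsilon\})$ stages. In particular, $O(J^2)$ stages suffice for every fixed dimension and accuracy. This last bound does not need convexity.

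**Unrestricted Output Dimension.** When the dimension may grow with $1/\tau$, the square-root term disappears. The exponent is exactly $\lceil\varepsilon T\rceil$ for nonintegral $\varepsilon T$, so fewer than $1/\varepsilon$ stages give no gain in the exponent.

**Lower Bounds for Arbitrary Guidance.** Our lower bounds allow any guidance function with dynamic range up to $e^{1/\tau}$. Replacing the loss by gradient norms, disagreement or a learned score cannot avoid them.

## 2 Related Work

**Importance Sampling for CVaR.** Adaptive proposals for CVaR estimation and optimization were developed by Bardou et al. (2009), Curi et al. (2020), Pieraccini and Vanzan (2025), and Asness et al. (2026), among others. These methods update the proposal throughout the iterations. Zhai et al. (2021) apply boosting to CVaR on a fixed dataset, using $O(\varepsilon^{-2}\log(1/\tau))$ rounds. Our sampling model is a weighted form of conditional sampling (Canonne et al., 2015).

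**Reweighting with Few Rounds.** Boosting by filtering (Schapire, 1990; Freund, 1995) trains on the mistakes of earlier models. Głuch and Urbanke (2021) obtain an exponential saving from random counterexamples in realizable classification. Clarkson (1995) reweights violated constraints in linear programming. Assadi et al. (2019) use large multipliers to solve programs with $N$ constraints and $D$ variables in $O(Dr)$ passes and about $N^{1/r}$ space. Ahn and Guha (2018) give an $O(r/\varepsilon)$-round analogue for matching. Our weight update comes from this line of work, and our centerpoint aggregation is a form of median boosting (Kégl, 2003).

**Limits of Adaptivity.** The closest trade-off is due to Haghtalab et al. (2025). For realizable binary classification on $N$ given distributions, they place the $r$-round sample overhead between roughly $N^{1/r}$ and $N^{2/r}$, and they attain $\sqrt N$ in three rounds. Their learner chooses which distribution to sample. Karbasi and Larsen (2024) bound the parallelism of boosting with a black-box weak learner. Neither lower bound covers a learner that knows the model class and reweights individual examples freely.

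**Scope of This Work.** For realizable binary classification, an achievable exponent of about $T/2$ is familiar from majority voting. To our knowledge, the $\sqrt T$ law, the dependence on output dimension, the agnostic CVaR guarantees with an accuracy-independent number of stages, and the matching lower bounds are new. Our lists of reference models resemble the covering designs of Dudík et al. (2011). Our lower bound follows the round-elimination pattern of pointer chasing (Nisan and Wigderson, 1993).

## 3 Preliminaries and Problem Formulation

Write $\mu(g)=\int g\,d\mu$, and let $C$ denote universal constants. Throughout, $0<\tau\le1/4$.

### 3.1 Guided Sampling in Stages

A data point $x=(u,y)$ has an unknown distribution $p$. Only the input $u$ is available at prediction time. Fix a finite $W\ge1/\tau$. A *guidance function* is any measurable function $w(x)\in[1,W]$. Given $w$, the generator returns an independent sample from $q\propto wp$. It does not reveal the normalizing constant.

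A *$(T,n)$-learner* works in $T$ stages. At each stage it submits a batch of guidance functions, possibly with repetitions, and receives one sample for each. The batch may depend on earlier stages and on private randomness. The learner uses at most $n$ samples in total. Unguided pretraining is a stage with $w\equiv1$.

### 3.2 CVaR and the Reach Exponent

A *task*, known to the learner, consists of a prediction set $\mathcal Z$, a loss $\ell(z;x)\in[0,1]$, and finitely many models $f_\theta$, $\theta\in\Theta$, mapping inputs to $\mathcal Z$. Let $d\ge\max\{1,\log|\Theta|\}$. For a network with finite-precision weights, $d$ can be the number of stored bits.

For any predictor $f$, put $\ell_f(x)=\ell(f(u);x)$ and

$$\mathrm{CVaR}(f)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\tau^{-1}p\big((\ell_f-\alpha)^+\big)\Big\}.\tag{1}$$

The minimum is attained in $[0,1]$. Since $\ell_f\le\alpha+(\ell_f-\alpha)^+$,

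$$\mathrm{CVaR}(f)\ge R(\ell_f)\quad\text{for every probability measure }R\le p/\tau.\tag{2}$$

The learner may output any predictor $\hat f$. Its *excess* is $\mathbb E\,\mathrm{CVaR}(\hat f)-\mathrm{OPT}$, where $\mathrm{OPT}=\min_\theta\mathrm{CVaR}(f_\theta)$. We do not assume $\mathrm{OPT}=0$.

**Assumption 1** (Convexity in the prediction)**.** $\mathcal Z$ is a convex subset of a Euclidean space, and each $\ell(\cdot;x)$ is convex.

**Assumption 2** (Dimension $k$)**.** $\mathcal Z\subseteq[0,1]^k$, and each $\ell(\cdot;x)$ is $G$-Lipschitz in the $\ell_1$ norm, where $G\ge1$.

Neither assumption restricts how $f_\theta$ depends on $\theta$.

Let $N_k$ be the least $n$ such that every task satisfying both assumptions and $\log|\Theta|\le d$ has a $(T,n)$-learner with excess at most $\varepsilon$ for all $p$. Define $N_\infty$ in the same way without Assumption 2. Fix $T,k,G,\varepsilon$, and let $\tau\to0$ with

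$$d/\log(1/\tau)\to\infty,\qquad d=\tau^{-o(1)},\qquad 1/\tau\le W\le e^{1/\tau}.\tag{3}$$

For example, $d=\log^2(1/\tau)$ is allowed. The *reach exponent* $E_k$ is the limit of $\log(1/\tau)/\log N_k$, and $E_\infty$ is defined likewise. Bounds on an exponent refer to both the lower and the upper limit.

## 4 Risk-Averse Training via Multi-Stage Guidance

**Key Idea.** Fix an integer $j\ge0$ and set $K=\tau^{-1/(j+1)}$. We give every point a level $h(x)\in\{0,\dots,j\}$ and guide with $w=K^h$. The samples then describe the measure $\nu=K^{1+h}p$, which satisfies

$$\nu\le p/\tau,\qquad\text{with equality on }\{h=j\}.\tag{4}$$

A point of level $j$ is called *resolved*, because it has its full weight in (1). We raise the level of a point when a reference model has high loss there. Such points have small $\nu$-mass, so the required number of samples stays small. Finally, we aggregate the models so that errors at unresolved points have little or no effect.

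### 4.1 Algorithm

> **Algorithm 1** Multi-Stage Guided Training
>
> **Input:** task, number of stages $T$, top level $j$, batch size $m$
>
> 1. Set $h_1\equiv0$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp;Generate $x_1,\dots,x_m$ from $q_t\propto K^{h_t}p$.
> 4. &emsp;Define $\hat\nu_t(g)=\sum_i g(x_i)\big/\sum_i K^{-1-h_t(x_i)}$.
> 5. &emsp;Select reference models using $\hat\nu_t$, and raise levels to obtain $h_{t+1}$.
> 6. Aggregate the models.

Line 4 estimates $\nu_t=K^{1+h_t}p$ without its normalizing constant. Lines 5–6 have three versions, specified fully in Appendix A.

**Averaging.** Each stage minimizes the empirical form of (1). The output is the average of the $T$ predictions. A point can incur a high loss at most $j$ times before it is resolved, which costs $j/T$.

**Centerpoints.** Each stage keeps a short list of models. The list covers the predictions of all plausible models where the current model has high loss. Helly's theorem then lets us discard the $j$ errors entirely.

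**Covering.** Each stage keeps a longer list, which covers plausible predictions on most inputs. Once a prediction has appeared in $j$ lists, it can have high loss only at resolved points. We then repeat on the uncovered inputs, whose probability has fallen by a factor $K$. This takes $j$ phases of about $j$ stages each.

### 4.2 Theoretical Analysis

**Theorem 1** (Stage–Sample Law)**.** *Let $T,k\ge1$ and $0<\varepsilon<1/2$. In the regime (3), the following hold.*

*(a) For predictions of dimension $k$,*

$$\tfrac18\big(\sqrt T+T/k+\varepsilon T\big)\le E_k\le2\big(\sqrt T+T/k+\varepsilon T\big).$$

*(b) If $\varepsilon<1/(k+1)$, then*

$$\Big\lceil\frac T{k+1}\Big\rceil\le E_k\le\Big\lceil\frac T{k+1}\Big\rceil+k-1.$$

*In particular, $E_1=\lceil T/2\rceil$.*

*(c) If $\varepsilon T$ is not an integer, then $E_\infty=\lceil\varepsilon T\rceil$.*

Theorem 1 follows from two nonasymptotic results.

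**Theorem 2** (Upper Bounds)**.** *Let $0<\gamma<1$, let $j\ge0$ be an integer, and put $K=\tau^{-1/(j+1)}$. There are $(T,n)$-learners with the following guarantees for every $p$.*

| Version | Assumptions | Stages $T$ | Samples $n$ at most | Excess at most |
|---|---|---|---|---|
| (a) Averaging | 1 | any | $dK(2T/\gamma)^C$ | $j/T+\gamma$ |
| (b) Centerpoints | 1 and 2 | $(k+1)j+1$ | $dK(2GkT/\gamma)^{Ck}$ | $\gamma$ |
| (c) Covering | 2 | $j^2+j+1$ | $dK^3(2GkT/\gamma)^{Ck}$ | $\gamma$ |

**Theorem 3** (Lower Bounds)**.** *In each case below, there is a task with*

$$\log|\Theta|\le C\big(T^2\log(1/\tau)+T\log\log W\big)$$

*on which every $(T,n)$-learner, $n\ge1$, has at least the stated excess for some $p$.*

*(a) Let $2\le L\le T$ be an integer and $J=\lceil T/L\rceil+L-2$. For a linear loss satisfying both assumptions with $k=L-1$ and $G=1$, the excess is at least*

$$1/L-22nT(2L\tau)^{1/J}.$$

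*For the squared loss $\frac12\|z-e_y\|_2^2$ on the simplex with $L$ vertices, the same holds with $1/L$ replaced by $1/(2L(L-1))$.*

*(b) Let $1\le j\le T$ be an integer. For a linear loss on a simplex of unrestricted dimension, the excess is at least*

$$j/T-22nT\tau^{1/j}.$$

*On the task with $j=1$, a learner that must output one of the models $f_\theta$ has excess at least $1-22nT\tau$.*

**Remark 1** (Two Stages and Three)**.** Taking $T=L=2$ gives a scalar least-squares task with excess at least $1/4-176n\tau$. If pretraining counts toward the budget, the two-stage schedule of RAMIS therefore needs $\Omega(1/\tau)$ samples in the worst case, whatever guidance function it uses. This is compatible with its gains on particular distributions. With a third stage, Theorem 2(b) needs only $d\,\tau^{-1/2}\,\mathrm{poly}(G/\gamma)$ samples for scalar predictions.

**Remark 2** (Origin of the Square Root)**.** In the hard task, an input remains ambiguous if each of $L$ predictions is tried there for $T/L$ stages. Repeating a wrong prediction costs a factor of about $1/n$ in probability. So does changing a prediction that was not wrong. Ambiguous inputs thus have probability about $n^{-(T/L+L)}$, which is largest at $L\approx\sqrt T$.

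## 5 Discussion, Limitations, and Future Directions

Guided generation can reach any polynomially small tail probability in a number of stages that does not grow with the sample size. That number is governed by the output dimension and the accuracy, up to a quadratic ceiling in fixed dimension. Theorem 3(b) shows that some aggregation is necessary.

We count samples and stages, and leave out the cost of guidance and of searching the model class. Risk is measured under the generator's base distribution. If each draw has total variation error at most $\eta$, coupling adds at most $n\eta$ to our upper bounds on the excess. The hard model classes are constructed for the proof, and particular architectures may be easier.

Two quantitative questions remain. We have not determined the leading constant of the $\sqrt T$ term. Also, Theorem 2(b,c) has prefactors exponential in $k$, and we have not located the transition between the two laws as $k$ grows with $1/\tau$.

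## A Technical Results

### A.1 Proof of Theorem 1

We use Theorems 2 and 3. A learner can always add empty stages, and under (3) the tasks of Theorem 3 eventually satisfy $\log|\Theta|\le d$.

Apply Theorem 2(a) with $j=\lceil\varepsilon T\rceil-1$ and $\gamma=\varepsilon-j/T>0$. This gives $E_k\ge\lceil\varepsilon T\rceil$ and $E_\infty\ge\lceil\varepsilon T\rceil$. Theorem 2(b) with $j=\lceil T/(k+1)\rceil-1$ gives $E_k\ge\lceil T/(k+1)\rceil$.

Next take the largest $j$ with $j^2+j+1\le T$. Then $T\le(j+1)(j+2)\le2(j+1)^2$, so Theorem 2(c) gives $E_k\ge(j+1)/3\ge\sqrt T/5$. Combining the three bounds,

$$\sqrt T+T/k+\varepsilon T\le(5+2+1)E_k.$$

Conversely, Theorem 3(a) gives

$$E_k\le\lceil T/L\rceil+L-2\qquad\text{if }2\le L\le k+1\text{ and }\varepsilon<1/L.\tag{5}$$

If $T<L$, first pad to $L$ stages, which leaves the right side unchanged. Taking $L=k+1$ proves (b).

For (a) with $T\ge2$, take $L=\min\{k+1,\lceil1/\varepsilon\rceil-1,\lceil\sqrt T\rceil\}$. Then

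$$E_k\le T/L+\sqrt T\le\max\{T/k,\tfrac32\varepsilon T,\sqrt T\}+\sqrt T.$$

For $T=1$, use $L=2$ in (5).

Finally, if $\varepsilon T$ is not an integer, then $j=\lceil\varepsilon T\rceil$ satisfies $j/T>\varepsilon$. Theorem 3(b) gives $E_\infty\le j$, proving (c). ∎

### A.2 Proof of Theorem 2

Put $\xi=1/\lceil24T/\gamma\rceil$ and $\mathcal A=\{0,\xi,2\xi,\dots,1\}$. Write $g_{\theta,\alpha}=(\ell_{f_\theta}-\alpha)^+$. Rounding an optimal threshold upward gives $\theta^*\in\Theta$ and $\alpha^*\in\mathcal A$ such that $g^*=g_{\theta^*,\alpha^*}$ satisfies

$$\alpha^*+p(g^*)/\tau\le\mathrm{OPT}+\xi,\qquad p(g^*)/\tau\le1.\tag{6}$$

To *raise* a set $H$ means to replace $h$ by $\min\{j,h+\mathbf 1_H\}$. This adds at most $K\nu(H)$ to the mass of $\nu$. The initial mass is $K$.

**Lemma 1** (Estimation)**.** *Let $\nu=K^{1+h}p$ have mass at most $\bar M$. Let $\mathcal G$ be a finite class of $[0,1]$-valued functions, fixed before sampling. Suppose that $0<\zeta\le1/4$ and $m\ge C\bar M\zeta^{-2}\log(2|\mathcal G|/\delta)$. With probability at least $1-\delta$, the estimate in line 4 satisfies*

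$$|\hat\nu(g)-\nu(g)|\le\zeta(1+\nu(g))\qquad\text{for all }g\in\mathcal G.\tag{7}$$

*Proof.* Let $M=\nu(1)$ and $\tilde\nu(g)=\frac Mm\sum_i g(x_i)$. Each $Mg(x_i)$ lies in $[0,M]$ and has mean $\nu(g)$ and variance at most $M\nu(g)$. By Bernstein's inequality,

$$|\tilde\nu(g)-\nu(g)|\le\zeta(1+\nu(g))/8$$

except with probability $2\exp(-m\zeta^2/(192M))$. Apply this to $\mathcal G$ and to $K^{-h}$. Since $\nu(K^{-h})=K\ge1$, the ratio $\tilde\nu(K^{-h})/K$ is within $\zeta/4$ of one. Dividing $\tilde\nu(g)$ by this ratio gives $\hat\nu(g)$, and (7) follows. ∎

We use three consequences of (7):

$$\begin{aligned}
\hat\nu(g)\le2&\ \Longrightarrow\ \nu(g)\le3,\\
\hat\nu(g)\le1&\ \Longrightarrow\ \nu(g)\le\hat\nu(g)+3\zeta,\\
\hat\nu(g)\le\eta\text{ and }\eta\ge\zeta&\ \Longrightarrow\ \nu(g)\le3\eta.
\end{aligned}\tag{8}$$

Each learner applies Lemma 1 at most $T|\mathcal A|$ times, conditionally on the past, with $\delta=\gamma/(2T|\mathcal A|)$. Its batch size is fixed in advance from the mass bounds proved below. Those bounds hold whenever all earlier estimates succeed. Hence all estimates succeed with probability at least $1-\gamma/2$. Failure contributes at most $\gamma/2$ to the excess, and we assume success from now on.

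**Part (a): Averaging.** Use $\zeta=\xi$ and $\mathcal G=\{g_{\theta,\alpha}:\theta\in\Theta,\alpha\in\mathcal A\}$. At stage $t$, choose $(\theta_t,\alpha_t)$ minimizing $\alpha+\hat\nu_t(g_{\theta,\alpha})$. Put $g_t=g_{\theta_t,\alpha_t}$ and raise $\{g_t>\xi\}$.

Comparison with $\alpha=1$ shows that $\hat\nu_t(g_t)\le1$. By (4) and (6)–(8),

$$\alpha_t+\nu_t(g_t)\le\alpha^*+\hat\nu_t(g^*)+3\xi\le\mathrm{OPT}+6\xi.\tag{9}$$

Also $\nu_t(g_t)\le2$, so each stage adds mass at most $2K/\xi$. We may take $\bar M=2KT/\xi$, which gives the sample bound.

Output $\bar f=T^{-1}\sum_t f_{\theta_t}$, and put $\bar\alpha=T^{-1}\sum_t\alpha_t$. For each $x$, at most $j$ stages have both $h_t(x)<j$ and $g_t(x)>\xi$. Convexity gives

$$\ell_{\bar f}\le\bar\alpha+\xi+\frac jT+\frac1T\sum_t g_t\mathbf 1[h_t=j].$$

Use the threshold $\bar\alpha+\xi+j/T$ in (1). By (4) and (9), $\mathrm{CVaR}(\bar f)\le\mathrm{OPT}+j/T+7\xi$. Since $7\xi\le\gamma/2$, this proves (a).

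**Common construction for (b) and (c).** Partition $[0,1]^k$ into $Q=\lceil Gk/\xi\rceil^k$ equal cubes. Choose a point of $\mathcal Z$ in each cube that meets $\mathcal Z$, and round all model predictions to these points. Every loss changes by at most $\xi$. From now on, the models, OPT and (6) refer to the rounded class.

For a list $\mathcal L\subseteq\Theta$, write $\mathcal L(u)=\{f_\theta(u):\theta\in\mathcal L\}$.

**Lemma 2** (Covering Lists)**.** *For every finite measure $\mu$, set $V\subseteq\Theta$ and $\eta>0$, there is a list $\mathcal L\subseteq V$ of size at most $Q\mu(1)/\eta$ such that $\mu\{f_\theta(u)\notin\mathcal L(u)\}\le\eta$ for all $\theta\in V$.*

*Proof.* Start with the empty list, and add a violating model while one exists. Each addition increases $\int|\mathcal L(u)|\,d\mu$ by more than $\eta$. This integral never exceeds $Q\mu(1)$. ∎

We perform one run for each $\alpha\in\mathcal A$. The runs proceed in parallel, each with its own levels and samples. Put

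$$b=3Q/\xi,\qquad\zeta=1/(3Tb)\le\xi.$$

Within a run, write $g_\theta=g_{\theta,\alpha}$. Say that a prediction $z$ *fails at* $x$ if $\ell(z;x)>\alpha+\xi$. Set $V_0=\Theta$, and for $t<T$ keep the plausible models

$$V_t=\{\theta\in V_{t-1}:\hat\nu_t(g_\theta)\le2\}.$$

Abandon the run if $V_t$ is empty. The run $\alpha=1$ is never abandoned. The run $\alpha^*$ always retains $\theta^*$, by (4), (6) and (7).

By (8), the failure set of any model in $V_t$ has $\nu_t$-mass at most $3/\xi$. Raising the union of the failure sets of a list $\mathcal L\subseteq V_t$ therefore adds mass at most

$$3K|\mathcal L|/\xi.\tag{10}$$

*Short lists.* To form a short list at stage $t$, pick any $\theta_t\in V_t$. Apply Lemma 2 to $V_t$ and the measure $g_{\theta_t}\hat\nu_t$ with $\eta=\xi$, and add $\theta_t$ to the result. The resulting list $\mathcal S_t$ has size at most $b$. For every $\theta\in\Theta$, define

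$$f_{\theta,t}(u)=\begin{cases}f_\theta(u),&f_\theta(u)\in\mathcal S_t(u),\\ f_{\theta_t}(u),&\text{otherwise.}\end{cases}$$

Thus $f_{\theta,t}(u)\in\mathcal S_t(u)$ always. In the run $\alpha^*$, put $r_t=g_{\theta_t}\mathbf 1[f_{\theta^*}(u)\notin\mathcal S_t(u)]$. Then

$$\ell(f_{\theta^*,t}(u);x)\le\alpha^*+g^*(x)+r_t(x),\qquad\nu_t(r_t)\le3\xi.\tag{11}$$

The second inequality follows from (8). For this purpose, $\mathcal G$ contains all $g_\theta$ and all functions $g_\theta\mathbf 1[f_{\theta'}(u)\notin\mathcal S(u)]$ with $|\mathcal S|\le b$. Hence $\log|\mathcal G|=O(bd)$.

*Final selection.* In the first $T-1$ stages, each surviving run will construct predictors $\tilde f_\theta$, one for each $\theta\in\Theta$. Put $\tilde g_\theta=(\ell_{\tilde f_\theta}-\alpha-\xi)^+$. We will ensure two properties.

- **(S)** For every $\theta$, $\tilde g_\theta$ vanishes outside $\{h_T=j\}$.
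- **(A)** In the run $\alpha^*$, $\tilde g_{\theta^*}\le g^*+\sum_t r_t\mathbf 1[h_t=j]$, where the sum is over stages that form a short list.

At stage $T$, use $\mathcal G=\{\tilde g_\theta:\theta\in\Theta\}$. Output the predictor $\hat f$ that minimizes $\alpha+\hat\nu_T(\tilde g_\theta)$ over all surviving runs and all $\theta$.

The run $\alpha=1$ has value one, so the winner has $\hat\nu_T(\tilde g_\theta)\le1$. By (S) and (4), $p(\tilde g_\theta)/\tau=\nu_T(\tilde g_\theta)$. Using the threshold $\alpha+\xi$ in (1), followed by (8) and minimality, gives

$$\mathrm{CVaR}(\hat f)\le\alpha^*+\hat\nu_T(\tilde g_{\theta^*})+4\xi,$$

where the right side refers to the run $\alpha^*$. By (A), (4) and (11),

$$\nu_T(\tilde g_{\theta^*})\le p(g^*)/\tau+3T\xi\le2.$$

Its estimation error is therefore at most $3\xi$. Together with (6) and the initial rounding, this bounds the excess on the success event by $(3T+9)\xi\le\gamma/2$. It remains to establish (S), (A) and the sample bounds.

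**Part (b): Centerpoints.** At every stage $t<T$, form a short list and raise the union of its failure sets. By (10), we may take $\bar M=3KTb/\xi$. This gives the sample bound.

Fix $u$ and $\theta$. Set $z_t=f_{\theta,t}(u)$ for $t<T$, and $z_T=f_\theta(u)$. Consider the convex sets

$$\operatorname{conv}\{z_t:t\notin I\},\qquad I\subseteq\{1,\dots,T\},\quad|I|\le j.$$

Any $k+1$ of them share some $z_t$, because $T>(k+1)j$. Helly's theorem states that finitely many convex sets in $\mathbb R^k$ have a common point if every subfamily of at most $k+1$ does. Let $\tilde f_\theta(u)$ be a common point, chosen as a fixed function of $(z_1,\dots,z_T)$. By convexity,

$$\ell(\tilde f_\theta(u);x)\le\max_{t\notin I}\ell(z_t;x)\qquad\text{whenever }|I|\le j.\tag{12}$$

Each failure of $z_t$ at $x$ with $t<T$ raises $x$. If $h_T(x)<j$, there are at most $j-1$ such failures. Discarding these indices and $T$ in (12) proves (S).

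For (A), discard the at most $j$ indices $t<T$ for which $h_t(x)<j$ and $z_t$ fails at $x$. At every other $t<T$, either $z_t$ does not fail, or $h_t(x)=j$ and (11) applies. The loss of $z_T$ is at most $\alpha^*+g^*(x)$. Now (12) proves (A).

**Part (c): Covering.** Divide the first $T-1=j(j+1)$ stages into phases $i=0,\dots,j-1$. We maintain nested input sets $U_0\supseteq U_1\supseteq\cdots$, where $U_0$ contains all inputs. At the start of phase $i$, we will have

$$p\{u\in U_i\}\le K^{-i},\qquad h(x)\ge i\text{ whenever }u\in U_i.\tag{13}$$

A phase begins with $j$ *long-list stages*. At such a stage $t$, put $\rho_t=K^{i-h_t}\mathbf 1[u\in U_i]$. By (13), $0\le\rho_t\le1$, and the measure

$$\rho_t\nu_t=K^{1+i}\mathbf 1[u\in U_i]\,p$$

has mass at most $K$. Thus $\hat\nu_t(\rho_t)\le2K$ by (7). Apply Lemma 2 to $V_t$ and $\rho_t\hat\nu_t$ with $\eta=\zeta$. It gives a list $\mathcal L_t$ of size at most $2KQ/\zeta$, and (8) yields

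$$K^{1+i}\,p\{u\in U_i,\ f_\theta(u)\notin\mathcal L_t(u)\}\le3\zeta\qquad\text{for all }\theta\in V_t.\tag{14}$$

Here $\mathcal G$ contains $\rho_t$, all $g_\theta$, and all $\rho_t\mathbf 1[f_\theta(u)\notin\mathcal L(u)]$ with $|\mathcal L|\le2KQ/\zeta$. So $\log|\mathcal G|=O(dKQ/\zeta)$. Raise the union of the failure sets of $\mathcal L_t$.

The last stage $t_i$ of the phase forms a short list $\mathcal S_{t_i}$. Define

$$U_{i+1}=\{u\in U_i:\ \mathcal S_{t_i}(u)\not\subseteq\mathcal L_t(u)\text{ for some long-list stage }t\text{ of phase }i\}.$$

The sets $V_t$ decrease, so (14) applies to every member of $\mathcal S_{t_i}$. A union bound gives

$$K^{1+i}p\{u\in U_{i+1}\}\le3\zeta jb\le1.$$

Replace $h$ by $\max\{h,i+1\}$ on $U_{i+1}$. This adds mass at most $K$ and establishes (13) for $i+1$.

By (10), we may take $\bar M=O(TK^2Q/(\xi\zeta))$. With the bounds on $\log|\mathcal G|$, this gives the stated sample size.

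Finally, define

$$\tilde f_\theta(u)=\begin{cases}f_{\theta,t_i}(u),&u\in U_i\setminus U_{i+1},\ i<j,\\ f_\theta(u),&u\in U_j.\end{cases}$$

All points with $u\in U_j$ are resolved, so (S) and (A) hold there. If $u\in U_i\setminus U_{i+1}$, the prediction belongs to all $j$ long lists of phase $i$. Any point $x=(u,y)$ where it fails was therefore raised $j$ times, and $h_{t_i}(x)=j$. This proves (S), and (11) proves (A). Convexity was not used in this part. ∎

### A.3 Proof of Theorem 3

Both hard tasks hide a path in a tree. We first show that one stage reveals essentially only one step of that path.

**Planted trees.** Consider the $B$-ary tree of depth $T+1$. Its leaves are strings $a=(a_1,\dots,a_{T+1})$, and its nodes are prefixes $a_{1:t}$. A data point assigns a state from a finite set to every node. The root state has a fixed law, and children are generated independently given their parent.

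At each depth $t$ there is a *background* kernel $P_t$ and a *planted* kernel $P_t^*$. The distribution $p_{a_{1:r}}$ generates the nodes $a_{1:1},\dots,a_{1:r}$ with planted kernels, and all other nonroot nodes with background kernels. Some states are called *active*. Suppose that, for some $0<\kappa\le1/2$ and $D_0\ge1$:

- **(H1)** $P_t^*(s,\cdot)=P_t(s,\cdot)$ if $s$ is inactive and $2\le t\le T+1$.
- **(H2)** $P_t^*(s,\text{active})\le\kappa$ for all $s$ and $1\le t\le T$.
- **(H3)** $P_t^*\le D_0P_t$ for all $t$.

Put $D=D_0^{T+1}$ and

$$B=\big\lceil D^2\kappa^{-2}\log(2DW/\kappa)\big\rceil.\tag{15}$$

Draw a leaf $a$ uniformly. In the *real experiment*, the generator has base distribution $p_a$. In the *ideal experiment*, it uses $p_{a_{1:t}}$ at stage $t$. In the latter, $a_{T+1}$ is uniform even given $a_{1:T}$ and the learner's output.

**Lemma 3** (One Step per Stage)**.** *For every $(T,n)$-learner, the joint laws of $a$ and the output in the two experiments are within total variation distance $20nT\kappa$.*

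*Proof.* Fix a stage $t\le T$, a prefix $a_{1:t-1}$ and a guidance function $w$. Let $\mathbb E_a$ average over the remaining coordinates. Write $q_v\propto wp_v$ for a node $v$. We claim that

$$\mathbb E_a\,\mathrm{TV}(q_a,q_{a_{1:t}})\le20T\kappa.\tag{16}$$

This implies the lemma. Couple the experiments until their first disagreement. Given $a_{1:t-1}$ and the ideal history before stage $t$, the batch is fixed and the remaining coordinates are uniform. We can therefore sum (16) over the at most $n$ queries.

To prove (16), put $\mu=p_{a_{1:t-1}}$ and $Z=\mu(w)\ge1$. Let $s$ be the state of the node $a_{1:t-1}$. Fix $r\in\{t,T+1\}$ and put $\Lambda_a=dp_{a_{1:r}}/d\mu$. By (H3), $\Lambda_a\le D$.

Let $\phi_a\in[0,1]$ be any function of the states on the path from $a_{1:t-1}$ to $a$. Define

$$\Phi=\mathbb E_a[\Lambda_a\phi_a]=\frac1B\sum_{c=1}^B\mathbb E_a[\Lambda_a\phi_a\mid a_t=c].$$

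The $c$th summand lies in $[0,D]$ and depends only on $s$ and the subtree of child $c$. Under $\mu$, the summands are independent given $s$. The conditional mean of $\Phi$ is

$$\bar\Phi(s)=\mathbb E_a\,\mathbb E_{p_{a_{1:r}}}[\phi_a\mid s].$$

Hoeffding's inequality and (15) give $\mu\{|\Phi-\bar\Phi|>\kappa\}\le\kappa/(DW)$. Since $w\le W$,

$$\big|\mathbb E_a\,p_{a_{1:r}}(w\phi_a)-\mu(w\bar\Phi)\big|\le\kappa Z+\kappa\le2\kappa Z.\tag{17}$$

We apply (17) twice. First let $\phi_a$ be the indicator of the event $F_a$ that at least one of $a_{1:t},\dots,a_{1:T}$ is active. The node at depth $t$ uses a planted kernel. By (H1), so in effect does every later node whose parent is inactive. Summing over the first active node and using (H2) gives $\bar\Phi\le T\kappa$. Hence

$$\mathbb E_a\,p_{a_{1:r}}(w\mathbf 1_{F_a})\le(T+2)\kappa Z.$$

Second, take the constant functions $\phi_a=\mathbf 1[p_{a_{1:r}}(w)<Z/2]$, and put $\lambda=\mathbb E_a\phi_a$. Then (17) gives $(\lambda-2\kappa)Z\le\lambda Z/2$, so $\lambda\le4\kappa$.

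Combining the two applications,

$$\mathbb E_a\,q_{a_{1:r}}(F_a)\le(2T+8)\kappa\qquad\text{for }r\in\{t,T+1\}.$$

By (H1), $p_a$ and $p_{a_{1:t}}$ agree outside $F_a$, so their guided versions are proportional there. Their total variation distance is thus at most $q_a(F_a)+q_{a_{1:t}}(F_a)$. Its average is at most $(4T+16)\kappa\le20T\kappa$. ∎

In both constructions below, $\Theta$ is the set of leaves, $\kappa\ge\tau$ and $D_0\le\tau^{-2}$. The bound on $\log|\Theta|=(T+1)\log B$ follows from (15). We may assume $\kappa\le1/(2T)$, since otherwise the claimed bounds are below $-1$ and hold trivially.

**Part (a).** Set $\kappa=(2L\tau)^{1/J}$. The root carries a uniform label $y\in\mathbb Z_L$. Every other node has a state $(y,c)$, where $c\in\mathbb Z_L$ is its *color*. It is active if $c=y$. The input $u$ is the collection of all colors.

At depth one, the background color is uniform. The planted color equals $y$ with probability $\kappa$, and is otherwise uniform among the other colors.

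At greater depths, a child either keeps its parent's color or increments it modulo $L$. The probabilities of incrementing are:

| Kernel | Depths $2,\dots,T$ | Depth $T+1$ |
|---|---|---|
| Background, or planted with an inactive parent | $\kappa$ | $\kappa\tau$ |
| Planted with an active parent | $1-\kappa$ | $1$ |

Conditions (H1)–(H3) hold with $D_0=1/(\kappa\tau)$.

Let $\mathcal Z$ be the probability simplex on $\mathbb Z_L$, and let $\ell(z;x)=z_y$. In the coordinates $z_1,\dots,z_{L-1}$, this loss is $1$-Lipschitz in $\ell_1$. Model $\theta$ predicts the vertex $e_c$, where $c$ is the color of leaf $\theta$. Under $p_a$, leaf $a$ has color $y$ with probability at most $\kappa\tau$. Thus $\mathrm{OPT}\le\kappa$.

Fix a sequence $\sigma_1,\dots,\sigma_T$ made of consecutive nonempty blocks of the colors $0,1,\dots,L-1$, each of length at most $\lceil T/L\rceil$. Let $\Sigma_a$ be the event that the nodes $a_{1:1},\dots,a_{1:T}$ have these colors.

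Given $y$, the probability of $\Sigma_a$ is a product of $T$ factors. There is one factor $\kappa$ for each $t$ with $\sigma_t=y$. There is also one for each color change that neither enters nor leaves $y$, and there are at most $L-2$ such changes. Every remaining factor is $1-\kappa$, except that the first may be $(1-\kappa)/(L-1)$. Therefore

$$p_a(y,\Sigma_a)\ge L^{-2}(1-\kappa)^T\kappa^J\ge\frac{\kappa^J}{2L^2}=\frac\tau L\qquad\text{for every }y.$$

It follows that

$$R_a=\frac1L\sum_y p_a(\,\cdot\mid y,\Sigma_a)\ \le\ p_a/\tau.$$

Define $R'$ in the same way from $p_{a_{1:T}}$. Under $R'$, the first $T$ path colors are fixed, and all other colors follow background transitions that do not involve $y$. Hence $y$ is uniform and independent of $u$. Every predictor has mean loss $1/L$ under $R'$.

The density $dR_a/dR'$ is the likelihood ratio of the last planted step. Its average over $a_{T+1}$ is an average of $B$ variables that, given the state of $a_{1:T}$, are independent with mean one and variance at most $D_0$. Thus

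$$\mathrm{TV}\big(\mathbb E_{a_{T+1}}R_a,\ R'\big)\le\sqrt{D_0/B}\le\kappa.$$

By (2), the expected CVaR under $p_a$ of the ideal output is at least $1/L-\kappa$. By Lemma 3, the real excess, averaged over $a$, is at least

$$1/L-2\kappa-20nT\kappa\ge1/L-22nT\kappa.$$

Some leaf $a$ attains this bound.

For squared loss, let model $\theta$ predict the uniform distribution on all colors other than that of leaf $\theta$. When the leaf color differs from $y$, its loss is $\frac12(1-\frac1{L-1})$. Hence $\mathrm{OPT}\le\frac12(1-\frac1{L-1})+\kappa$. Under $R'$, every predictor has mean loss at least $\frac12(1-\frac1L)$. The same argument applies with the gap $1/(2L(L-1))$.

**Part (b).** Set $\kappa=\tau^{1/j}$. A state records whether a node is active and whether it is *marked*. The root is active and unmarked. Every other node is active with probability $\kappa$, independently of its parent and of its own mark.

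A child of an inactive node is never marked. A child of an active node is marked with probability $1-\kappa$ under the background kernel, and never under the planted kernel. Conditions (H1)–(H3) hold with $D_0=1/\kappa$.

The input $u$ is constant, $\mathcal Z$ is the simplex on the leaves, and $f_\theta=e_\theta$. Let $\ell(z;x)$ be the $z$-mass of the leaves whose paths contain a marked node. Under $p_a$, model $a$ has zero loss, so $\mathrm{OPT}=0$.

Fix an output $z$ and a leaf $a$. For $0\le t\le T$, let $z^{(t)}$ be the mass of the leaves whose common prefix with $a$ has length exactly $t$. These masses sum to $1-z_a$. Choose the $j$ indices $t\in\{1,\dots,T\}$ with the largest $z^{(t)}$.

The corresponding nodes $a_{1:t}$ are all active with probability $\kappa^j=\tau$. Condition on this event. Any path that leaves the path to $a$ at one of these nodes, or at the root, contains a marked node with probability at least $1-\kappa$. By (2),

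$$\mathrm{CVaR}(z)\ge(1-\kappa)\Big(z^{(0)}+\frac jT\sum_{t=1}^Tz^{(t)}\Big)\ge\frac jT-\kappa-z_a.$$

In the ideal experiment, $\mathbb Ez_a\le1/B\le\kappa$. Lemma 3 gives average excess at least $j/T-22nT\kappa$.

Finally, suppose that $j=1$ and $z$ is a vertex other than $e_a$. Then one of the masses $z^{(t)}$ equals one, and the same conditioning gives $\mathrm{CVaR}(z)\ge1-\kappa$. The ideal output equals $e_a$ with probability at most $1/B\le\kappa$. Lemma 3, with $\kappa=\tau$, gives the bound $1-22nT\tau$. ∎
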